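\documentclass[aps,prl,10pt,a4paper,reprint,nofootinbib,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{arrows.meta}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ket}[1]{|#1\rangle}
\tikzset{obs/.style={rectangle,draw,thick,minimum size=5.5mm,inner sep=1pt},
lat/.style={circle,draw,thick,minimum size=4mm,fill=black!15},
ed/.style={-{Latex[length=1.6mm]},thick}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Unmasking spurious quantum correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wood and Spekkens [New Journal of Physics {\bf 17}, 033002 (2015)] showed that every classical causal explanation of a Bell inequality violation is fine tuned. Khanna, Pusey and Colbeck [arXiv:2609.04157] found that this fails in other scenarios, whose non-classical correlations can be spurious, meaning classical without fine tuning in a different causal structure. Here we show how to remove this defect. From any causal structure we use teleportation to build a network, in which every correlation that finite-dimensional quantum systems produce in the original structure is recovered by conditioning on an observed event. Any explanation of the network's statistics that is not fine tuned, whatever its causal structure, yields an explanation of the recovered correlations in the original structure and within the same theory. This holds for classical theory and for general operational theories. Hence every such classical-quantum gap, and the gap between real and complex quantum theory, can be established with the absence of fine tuning as the only assumption on the acyclic causal structure. We also determine when no modification is needed. For structures with parentless latent nodes, in which each observed node with both a parent and a child has its own setting, three graphical conditions are necessary and sufficient for the absence of spurious quantum correlations.
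\end{abstract}
\maketitle

\section{Introduction}
A classical common cause of all the observed variables can produce any distribution, so a claim of non-classicality needs some assumption about the causal structure. For Bell's scenario~\cite{bell}, Wood and Spekkens~\cite{wood} showed that it is enough to assume no fine tuning, i.e., that the observed conditional independences follow from the causal structure and not from special values of its parameters. Pearl and Cavalcanti~\cite{PC} extended this to any number of parties.

Non-classical quantum correlations are now known in many other causal structures, including the instrumental~\cite{chaves,vanH} and triangle~\cite{fritz,renou19} structures. Khanna, Pusey and Colbeck~\cite{KPC} recently showed that the argument of Wood and Spekkens fails for both. The correlations are \emph{spurious}: another structure explains them classically, without fine tuning and without conflict with relativity. They found three further structures of this kind, and two, including bi-locality, with no spurious correlations. Their examples raise two questions. Which causal structures behave like Bell's? When a structure does not, must the evidence it gives for quantum theory rest on trusting that structure?

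For the triangle, the second question has been approached by changing the assumptions. It can suffice that the sources are slightly independent~\cite{supic}, and Pl\'avala~\cite{plavala} trades their independence for locality and free choice by routing copies of a source at random. A test that relies only on locality and free choice is a Bell test, which limits the theories it can exclude. For instance, real quantum theory reproduces all quantum Bell correlations~\cite{MMG}, although it fails in the bi-locality structure~\cite{renou21}.

Our main result (Theorem~\ref{th:main}) answers the second question for every causal structure $H$. We teleport each latent system, and let each device guess the classical messages it would have received. The runs with correct guesses reproduce the original experiment. The statistics of all runs have so many independences that any explanation without fine tuning can be folded back into a model for $H$. The systems used must admit teleportation, as finite-dimensional quantum systems do. The rival explanation may use any theory in the sense of Definition~\ref{def:theory}.

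One could trivially make an experiment non-spurious by running a Bell test beside it, but this would say nothing about the original correlations. Here, every inequality valid for $H$ in a given theory becomes a test of that theory, with the same bound and the same violation, that does not presuppose a causal structure. In a larger version of the experiment, a theory that fails in $H$ needs fine tuning for a constant fraction of all pairs of variables (Theorem~\ref{th:robust}).

We then answer the first question for structures with parentless latent nodes in which every observed node with both a parent and a child has its own setting (Theorem~\ref{th:class}). This class contains all networks, with or without settings, the instrumental structure, and the non-spurious examples of~\cite{wood,KPC}. Within it there are exactly three obstructions, and each of them gives rise to spurious quantum correlations.

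Several ingredients come from earlier work. Teleportation~\cite{tele} is used in the main example of~\cite{KPC}, and replacing a message by a free setting is the interruption technique of~\cite{vanH,qinf}. Two of our graphical conditions define the maximal ancestral graphs of~\cite{RS}, which Evans~\cite{evans} used to study inequality constraints. Using a setting to exclude a hidden common cause is the idea behind Zhang's visible edges~\cite{zhang}, and two of our examples adapt Fritz's ways of embedding a Bell test in a network~\cite{fritz}.

\section{Correlations and fine tuning in a causal structure}
A \emph{causal structure} is a finite directed acyclic graph whose nodes are either observed or latent. Latent nodes may have parents unless we say otherwise. Observed variables take finitely many values, and each node counts as its own ancestor.

\begin{definition}[Theory]\label{def:theory}
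A \emph{theory} is an operational-probabilistic theory~\cite{CDP,HLP}. It specifies systems, and operations on them with finitely many outcomes. It assigns a distribution of outcomes to each closed acyclic circuit, with disconnected circuits independent. We require the following.
\begin{itemize}
\item[(T1)] A circuit of operations is an operation. Outcomes can be coarse grained, or used to choose later operations.
\item[(T2)] Finite classical variables can be sampled, carried by systems and read out.
\item[(T3)] There is a unique way to discard a system, so an operation whose outcome and outputs are ignored can be omitted.
\item[(T4)] The state conditioned on an outcome of non-zero probability can be prepared directly.
\end{itemize}
The theory \emph{has teleportation} if, for each system $S$, the identity operation on $S$ can be realised by preparing a state on some $S'S''$, measuring $SS'$, and applying a correction from $S''$ to $S$ that depends on the outcome.
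\end{definition}

Classical theory with finite variables has teleportation, in the form of the one-time pad. So does finite-dimensional quantum theory~\cite{tele}, and so does its restriction to real Hilbert spaces, since the qubit protocol is real.

A model for a causal structure $H$ in a theory $\cT$ assigns a system to each arrow leaving a latent node, a deterministic operation to each latent node, and a measurement to each observed node. Each operation or measurement acts on the incoming systems and may depend on the values of the observed parents. We write $\cT_H$ for the resulting set of observed distributions. The classical and finite-dimensional quantum sets are $\cC_H$ and $\cQ_H$. For fixed observed alphabets, classical latent variables of bounded cardinality suffice~\cite{RGW}, so $\cC_H$ is closed.

We use $d$-separation~\cite{pearl} in its standard formulation by walks, in which nodes may repeat. A collider is an interior node of a walk at which two arrowheads meet. Two nodes outside a set $Z$ fail to be $d$-separated by $Z$ exactly when some walk joins them whose colliders are all in $Z$ and whose other interior nodes are not. For empty $Z$ this means that they have a common ancestor. Let $\cI_H$ be the set of distributions with all the conditional independences given by $d$-separation among the observed nodes. In every theory $\cT_H\subseteq\cI_H$~\cite{HLP}.

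\begin{definition}[Fine tuning and spuriousness~\cite{KPC}]
A distribution $P\in\cI_H$ is \emph{faithful} with respect to $H$ if it has no further conditional independences, and is \emph{fine tuned} otherwise. It has a \emph{faithful explanation in $\cT$} if, for some causal structure $G$, it lies in $\cT_G$ and is faithful with respect to $G$. A faithful $P\in\cI_H\setminus\cC_H$ is \emph{spurious} if it has a faithful classical explanation. If also $P\in\cQ_H$, it is a \emph{spurious quantum correlation}.
\end{definition}

Accidental independences are easily removed. For distributions $P$ and $R$ on the same nodes, let $P\times R$ be the distribution in which each node holds a pair of values, taken from independent samples of $P$ and $R$.

\begin{lemma}\label{lm:pad}
For every $H$ there are faithful distributions $R\in\cC_H$ of binary variables arbitrarily close to a point mass. For any such $R$ and any $P\in\cT_H$, the distribution $P\times R$ lies in $\cT_H$ and is faithful.
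\end{lemma}
\begin{proof}
With all nodes binary, almost every choice of classical conditional probabilities is faithful~\cite{meek}, which gives the first claim. Running the two models side by side produces $P\times R$. Each of its conditional mutual informations is the sum of those of $P$ and $R$, so it has no independence that $R$ lacks.
\end{proof}

\section{Results}
Our main goal is to enforce an arbitrary causal structure through observed independences. We begin with a family of structures that are enforced in this way in every theory.

\begin{definition}[Network of a graph]
Let $\Gamma$ be a simple graph, whose vertices we call parties. Its \emph{network} has observed nodes $X_u\to A_u$ (a setting and an outcome) for each party $u$, and a latent source with children $A_u$ and $A_v$ for each edge $\{u,v\}$. Its \emph{separated pairs} are $(X_u,X_v)$ and $(X_u,A_v)$ for $u\neq v$, and $(A_u,A_v)$ for distinct $u,v$ that are not neighbours.
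\end{definition}

\begin{lemma}\label{lm:rigid}
Let $N$ be the network of a triangle-free graph $\Gamma$. Let $G$ be any causal structure with the same observed nodes, in which no separated pair has a common ancestor. Then $\cT_G\subseteq\cT_N$ for every theory $\cT$.
\end{lemma}
\begin{proof}
Take a model for $G$. By (T3) we can delete the nodes that have no observed descendant. For a remaining node $n$, let $D(n)$ be the set of parties $u$ such that $n$ is an ancestor of $X_u$ or $A_u$. If $n$ is an ancestor of $X_u$, then $D(n)=\{u\}$. If it is an ancestor of no setting, the members of $D(n)$ are pairwise neighbours. Thus $D(n)$ is a vertex or an edge of $\Gamma$. Group the nodes according to $D(n)$.

Along an arrow, $D$ can only shrink. The group of an edge $\{u,v\}$ therefore has no inputs, and its outputs go only to the groups of $u$ and $v$. By (T1) and (T2) it is a bipartite source. If it contains $A_u$ or $A_v$, we let it also send that value to the corresponding party.

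The group of $u$ contains all ancestors of $X_u$. These receive no inputs from other nodes, so together they form a preparation with outcome $X_u$. (If $A_u$ is among them, its value is one of the outputs.) By (T4), we can instead sample $X_u$ first and then prepare the conditional state. This preparation, followed by the rest of the group, is a measurement on the systems arriving from the sources. It is chosen by $X_u$ and has outcome $A_u$, so we have a model for $N$.
\end{proof}

Now let $H$ be any causal structure. Form $H'$ by inserting a new latent node into each arrow that leaves a latent node. Clearly $\cT_{H'}=\cT_H$. Let $\Gamma$ have the nodes of $H'$ as its vertices, and the arrows of $H'$ that leave latent nodes as its edges. Each edge joins an old node to a new one, so $\Gamma$ is triangle-free. We write $\hat H$ for the network of $\Gamma$.

In $\hat H$, we let each outcome $A_u$ consist of a main part $a_u$ and a spare part, and each setting $X_u$ of a \emph{guess} $g_u$ and a spare part. The guess lists a possible value of $a_w$ for each parent $w$ of $u$ in $H'$. The spare parts only make room for Lemma~\ref{lm:pad}. A distribution $\hat P\in\cI_{\hat H}$ of this form is \emph{admissible} if the guesses are uniform.

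Write $a=(a_O,a_L)$ for the main parts at the observed and latent nodes of $H'$, and $g(a)$ for the guesses that are correct for $a$. Define
\begin{equation}\label{eq:phi}
\Phi(\hat P)(a_O)=\sum_{a_L}\hat P\big(a\,|\,g(a)\big).
\end{equation}
The outcomes of any set of parties do not depend on the guesses of the others, so summing over outcomes in reverse causal order gives $\sum_a\hat P(a|g(a))=1$. Hence $\Phi(\hat P)$ is the distribution of $a_O$ conditioned on all guesses being correct. It is linear in $\hat P$.

\begin{lemma}\label{lm:fold}
In every theory, $\Phi$ maps the admissible elements of $\cT_{\hat H}$ into $\cT_H$. If $\cT$ has teleportation, every element of $\cT_H$ is obtained in this way.
\end{lemma}
\begin{proof}
Take a model for $\hat H$. The spare parts can be eliminated by sampling and discarding them locally. We build a model for $H'$ as follows. Each latent node prepares the sources that belong to its outgoing arrows and keeps its own half of each. Each node $u$ performs the measurement of party $u$, using the actual outcomes of its parents as $g_u$. A latent node then sends its outcome, with the other half of the relevant source, along each outgoing arrow. Arrows leaving observed nodes have no source and need only carry the outcome. This circuit gives the outcomes $a$ with probability $\hat P(a|g(a))$, so its observed distribution is~\eqref{eq:phi}.

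Conversely, take a model of $P$ for $H'$. Let each source of $\hat H$ emit the state needed to teleport the system on the corresponding arrow. Party $u$ first applies to its incoming systems the corrections prescribed by $g_u$, and then applies the operation of node $u$, reading the values of any observed parents from $g_u$. If $u$ is observed, this gives $a_u$. If $u$ is latent, it performs the teleportation measurement on each output and lists the results as $a_u$. With uniform guesses we obtain an admissible $\hat P_0\in\cT_{\hat H}$. The circuit of the previous paragraph is now the original model with every system teleported, so $\Phi(\hat P_0)=P$.
\end{proof}

\begin{theorem}\label{th:main}
Let $H$ be any causal structure.
\begin{itemize}
\item[(i)] If $\cT$ has teleportation, every $P\in\cT_H$ equals $\Phi(\hat P)$ for an admissible $\hat P\in\cT_{\hat H}$ that is faithful with respect to $\hat H$.
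\item[(ii)] Let $\cS$ be any theory, $G$ any causal structure and $\hat P\in\cS_G$ admissible. Suppose that no two variables that are independent under $\hat P$ have a common ancestor in $G$, as is the case if $\hat P$ is faithful with respect to $G$. Then $\Phi(\hat P)\in\cS_H$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), take $\hat P=\hat P_0\times R$, with $\hat P_0$ from Lemma~\ref{lm:fold} and with $R$ from Lemma~\ref{lm:pad} supplying the spare parts. For (ii), the separated pairs are independent because $\hat P\in\cI_{\hat H}$. Lemma~\ref{lm:rigid} hence gives $\hat P\in\cS_{\hat H}$, and Lemma~\ref{lm:fold} gives $\Phi(\hat P)\in\cS_H$.
\end{proof}

Applying both parts to classical theory shows that $\cC_H$ is exactly the image under $\Phi$ of the admissible distributions with a faithful classical explanation. Any inequality $f(P)\le0$ valid on $\cC_H$ thus gives an inequality $f(\Phi(\hat P))\le0$ valid for all such distributions. Taking $\cT$ quantum and $\cS$ classical gives the following.

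\begin{corollary}
Every $P\in\cQ_H\setminus\cC_H$ is obtained, by conditioning on correct guesses, from a faithful distribution in $\cQ_{\hat H}\setminus\cC_{\hat H}$ that is not spurious.
\end{corollary}

More generally, knowing the causal structure gives no more power to exclude a theory than the absence of fine tuning does.

\begin{corollary}\label{cor:theories}
Let $\cT$ have teleportation and let $\cS$ be any theory. Every distribution with a faithful explanation in $\cT$ has one in $\cS$ if and only if $\cT_H\subseteq\cS_H$ for all $H$.
\end{corollary}
\begin{proof}
If $\cT_H\subseteq\cS_H$ for all $H$, the same structure serves for both explanations. If $P\in\cT_H\setminus\cS_H$, then the distribution $\hat P$ of Theorem~\ref{th:main}(i) has a faithful explanation in $\cT$, and by (ii) has none in $\cS$.
\end{proof}

For example, Renou \emph{et al.}~\cite{renou21} gave a qubit correlation in the bi-locality structure that real quantum theory, with the usual tensor product, cannot produce there. It follows that some faithful quantum correlation has no faithful real quantum explanation in any causal structure.

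One might be prepared to accept a few fine tunings as accidents. The next theorem shows that this does not rescue a rival theory. The idea is to make many copies of each party and let the settings decide which copies work together, somewhat as in~\cite{plavala}.

\begin{theorem}\label{th:robust}
Let $\cT$ have teleportation, let $P\in\cT_H\setminus\cS_H$, and let $\hat H$ have $m$ parties. For each $M\ge1$, $\cT$ produces a faithful distribution $P_M$ in a network of $mM$ parties with the following property. Whenever $P_M\in\cS_G$, at least $M^2$ pairs of variables are independent under $P_M$ but have a common ancestor in $G$.
\end{theorem}
\begin{proof}
Take parties $(u,i)$ with $1\le i\le M$. Whenever $\{u,v\}$ is an edge of $\Gamma$, give each pair $(u,i),(v,j)$ its own copy of the source used for $\hat P_0$. The setting of $(u,i)$ consists of a guess and, for each neighbour $v$, a uniformly random index $j$. The party measures the systems shared with the indicated parties as $u$ would, and discards the others. Apply Lemma~\ref{lm:pad} to obtain $P_M$.

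Suppose $P_M\in\cS_G$, and select one copy of each party. The selected parties induce the network $\hat H$, and its separated pairs are independent. Suppose none of these pairs has a common ancestor in $G$. By (T2) we can regard the unselected variables as latent, so Lemma~\ref{lm:rigid} puts the selected marginal in $\cS_{\hat H}$. Fixing the indices to point to the selected parties and removing the spare parts are local operations. Thus $\hat P_0\in\cS_{\hat H}$, and $P\in\cS_H$ by Lemma~\ref{lm:fold}, a contradiction.

Each of the $M^m$ selections therefore contains a separated pair with a common ancestor. Each such pair belongs to $M^{m-2}$ selections, so there are at least $M^2$ of them.
\end{proof}

We now ask which causal structures are free of spurious correlations as they stand. From here on, the latent nodes of $H$ are parentless and, without loss of generality, have at least two children. Alternative structures $G$ remain arbitrary.

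\begin{definition}
An observed node of $H$ is a \emph{setting} if it has no parents, and an \emph{outcome} otherwise. A \emph{mediator} is an outcome that has a child. A setting is \emph{private} to $A$ if $A$ is its only child. Two outcomes are \emph{confounded} if they share a latent parent. Two observed nodes are \emph{adjacent} if they are confounded or joined by an arrow.
\end{definition}

\begin{theorem}\label{th:class}
Let $H$ have parentless latent nodes, and suppose each mediator $A$ has a private setting $X_A$. Consider the following conditions.
\begin{itemize}
\item[(a)] Of two confounded outcomes, neither is an ancestor of the other.
\item[(b)] If $A,C_1,\ldots,C_k,B$ are distinct outcomes, each confounded with the next, and each $C_i$ is an ancestor of $A$ or $B$, then $A$ and $B$ are confounded.
\item[(c)] Every set of two or more pairwise confounded outcomes has a common latent parent.
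\end{itemize}
If all three hold, $H$ has no spurious correlations. If any of them fails, $H$ has spurious quantum correlations, and their classical explanation can be chosen to have the same causal order on the observed nodes.
\end{theorem}

Figure~\ref{fig} shows a failure of each condition. Without mediators only (c) is relevant. It holds for all Bell structures and for both structures in Theorem~4 of~\cite{KPC}, so those results are special cases.

\begin{figure*}[t]
\begin{tikzpicture}
\node[obs] (x) at (0,0) {$X_A$};
\node[obs] (a) at (1.3,0) {$A$};
\node[obs] (b) at (2.6,0) {$B$};
\node[lat] (l) at (1.95,1.1) {};
\foreach \s/\t in {x/a,a/b,l/a,l/b} \draw[ed] (\s)--(\t);
\node at (1.3,-1.4) {(a)};
\begin{scope}[xshift=4.6cm]
\node[obs] (a) at (0,-0.7) {$A$};
\node[obs] (c) at (1.2,0.5) {$C_1$};
\node[obs] (d) at (3.2,0.5) {$C_2$};
\node[obs] (b) at (4.4,-0.7) {$B$};
\node[obs] (x) at (1.2,1.6) {$X_{C_1}$};
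\node[obs] (y) at (3.2,1.6) {$X_{C_2}$};
\node[lat] (l) at (0,0.5) {};
\node[lat] (m) at (2.2,0.9) {};
\node[lat] (n) at (4.4,0.5) {};
\foreach \s/\t in {l/a,l/c,m/c,m/d,n/d,n/b,x/c,y/d,c/b,d/a} \draw[ed] (\s)--(\t);
\node at (2.2,-1.4) {(b)};
\end{scope}
\begin{scope}[xshift=11cm]
\node[obs] (a) at (0,-0.6) {$A$};
\node[obs] (b) at (2.6,-0.6) {$B$};
\node[obs] (c) at (1.3,1.5) {$C$};
\node[lat] (l) at (1.3,-0.6) {};
\node[lat] (m) at (0.65,0.45) {};
\node[lat] (n) at (1.95,0.45) {};
\foreach \s/\t in {l/a,l/b,m/a,m/c,n/b,n/c} \draw[ed] (\s)--(\t);
\node at (1.3,-1.4) {(c)};
\end{scope}
\end{tikzpicture}
\caption{Causal structures that violate conditions (a), (b) and (c) of Theorem~\ref{th:class}, respectively. Squares are observed and circles are latent. The first is the instrumental structure and the last is the triangle.}
\label{fig}
\end{figure*}

The proof uses Richardson's criterion for $d$-separation~\cite{richardson}. For disjoint sets $Y,Y',Z$ of observed nodes, let $W$ be the set of their observed ancestors. The \emph{districts} of $W$ are its connected components under confounding. Join two nodes of $W$ if both lie in $D\cup\pa(D)$ for some district $D$, where $\pa$ denotes observed parents. Then $Z$ $d$-separates $Y$ from $Y'$ if and only if it separates them in this undirected graph.

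\begin{lemma}\label{lm:sep}
If (a) and (b) hold, any two non-adjacent observed nodes $Y,Y'$ are $d$-separated by the set $Z(Y,Y')$ of their observed ancestors other than $Y$ and $Y'$.
\end{lemma}
\begin{proof}
Otherwise both lie in some $D\cup\pa(D)$. If both lie in $D$, they are confounded by (b). So suppose that $Y$ has a child in $D$. This child is not an ancestor of $Y$, so it is an ancestor of $Y'$, and hence so is every node of $W$. Then $Y'$ has no child in $W$, and by (a) it is alone in its district. Thus $D=\{Y'\}$ and $Y\to Y'$, so the nodes are adjacent.
\end{proof}

\begin{lemma}\label{lm:dom}
Let $H$ be as in Theorem~\ref{th:class} and satisfy (a)--(c). If $G$ has the same $d$-separation relations among observed nodes, then $\cC_G\subseteq\cC_H$.
\end{lemma}
\begin{proof}
If a mediator has no parent but its private setting, reverse the arrow between them. This preserves the hypotheses, the $d$-separation relations and $\cC_H$. We may therefore assume that each mediator has another parent.

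The terms setting, outcome, mediator and adjacent, and the sets $Z(Y,Y')$, always refer to $H$. Call a node of $G$ \emph{hidden} if it is latent or is an outcome with no children in $H$. No set $Z(Y,Y')$ contains a hidden node, so Lemma~\ref{lm:sep} gives:
\begin{itemize}
\item[($*$)] Observed nodes $Y,Y'$ are adjacent if they are joined in $G$ by a walk whose colliders lie in $Z(Y,Y')$ and whose other interior nodes are hidden.
\end{itemize}
Also, two observed nodes have a common ancestor in $G$ exactly when they have one in $H$.

\emph{Step 1: a setting or mediator that is an ancestor of an observed node $Y$ in $G$ is also one in $H$.} For a setting this follows from the last remark. For a mediator $A$, a common ancestor of $X_A$ and $A$ in $G$ is also an ancestor of $Y$. Thus $X_A$ is an ancestor of $Y$ in $H$, which gives the claim unless $Y=X_A$. To exclude that case, take an observed $Y'\ne X_A$ that is a parent of $A$ or is confounded with it. In $H$, it has a common ancestor with $A$ but, by acyclicity or (a), none with $X_A$. The same holds in $G$, so $A$ is not an ancestor of $X_A$ there.

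\emph{Step 2: for each mediator $A$, there is a collider-free path in $G$ from $X_A$ to $A$ with latent interior and an arrowhead at $A$.} A collider-free path exists because the two nodes have a common ancestor. The first observed node on it after $X_A$ is adjacent to $X_A$ by ($*$), so it is $A$. There is an arrowhead at $A$ because $A$ is not an ancestor of $X_A$.

\emph{Step 3: rewriting the model.} For a setting $X$, let $K_X$ be the set of its other ancestors in $G$. These sets are disjoint and, by Step~1, consist of hidden nodes. In a classical model for $G$, we can generate the values on $K_X$ as a function of $X$ and a fresh variable $\lambda_X$. Every remaining node $n$ other than a setting is a function of its parents and a fresh variable $\lambda_n$. The settings and all the $\lambda$ are mutually independent.

Say that a node \emph{reaches} an outcome $B$ if it equals $B$ or has a directed path to $B$ in $G$ with hidden interior. By substitution, $B$ is a function of
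\begin{itemize}
\item the settings and mediators other than $B$ that reach $B$;
\item $X$ and $\lambda_X$, whenever a node of $K_X$ reaches $B$;
\item the variables $\lambda_n$ for which $n=B$, or $n$ is hidden and reaches $B$.
\end{itemize}
Each observed node in this list is adjacent to $B$ by ($*$). It is either a setting or, by Step~1, an ancestor of $B$ in $H$. By (a), it is therefore a parent of $B$ in $H$.

Suppose that distinct outcomes $A$ and $B$ use the same $\lambda$. If it is $\lambda_n$, they are joined by a collider-free walk with hidden interior. If it is $\lambda_X$, they are joined by a walk whose only collider is $X$ and whose other interior nodes are hidden, and $X$ is a parent of both in $H$. In either case they are adjacent by ($*$).

If $A\to B$ in $H$, then $A$ is not hidden, so this walk has an arrowhead at $A$. Attach the path of Step~2. This gives a walk from $X_A$ to $B$ whose colliders, $A$ and possibly $X$, lie in $Z(X_A,B)$. By ($*$), $X_A$ is adjacent to $B$, although it is private to $A$. The case $B\to A$ is symmetric, so $A$ and $B$ are confounded.

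By (c), each $\lambda$ used by several outcomes can now be placed in a common latent parent of them. The others are local randomness. This gives a classical model for $H$.
\end{proof}

For the converse we must prevent a classical model from using mediators as channels. We do so by including a setting value with a fixed answer, a device familiar from the instrumental scenario~\cite{vanH}. Given a distribution $P_0$ of the outcomes, define $P_0^*$ as follows. For each mediator $A$, the setting $X_A$ is a uniformly random Boolean function of the value of $A$ under $P_0$, and the mediator reports only the value of that function. Other outcomes are reported in full, and other settings are constant.

\begin{lemma}\label{lm:test}
Suppose $P_0^*\in\cC_H$. Then for each outcome $A$ and Boolean function $f$ there is a bit $A[f]$, determined by the latent parents of $A$ and its local randomness, with the following property. For every choice of one function $f_A$ per outcome, the bits $A[f_A]$ have the joint distribution that the bits $f_A(A)$ have under $P_0$.
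\end{lemma}
\begin{proof}
In a classical model of $P_0^*$, consider the response of $A$ when all the mediators among its parents equal $1$. For a mediator, let $A[f]$ be this response to the setting $f$. For other outcomes, let it be $f$ applied to this response. Fix the functions $f_A$. By induction along the causal order, all the $A[f_A]$ equal $1$ exactly when all mediators report $1$ and all other outcomes satisfy $f_A(A)=1$. Hence
\[
\Pr\big(A[f_A]=1\ \forall A\big)=P_0\big(f_A(A)=1\ \forall A\big).
\]
Taking every function to be the constant $1$ shows that $A[1]=1$ almost surely. Replacing any subset of the $f_A$ by this constant then shows that the two families of bits have the same joint moments, and so the same distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
A distribution can be faithful with respect to both $G$ and $H$ only if they have the same observed $d$-separation relations. The first claim thus follows from Lemma~\ref{lm:dom}.

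For the second, we enlarge $H$ to a structure $G$ with the same causal order and $d$-separation relations on the observed nodes, and find $P\in(\cQ_H\cap\cC_G)\setminus\cC_H$. This suffices. Indeed, take $R$ from Lemma~\ref{lm:pad}. Then $P\times R$ is faithful and lies in $\cQ_H\cap\cC_G$. Since $\cC_H$ is closed, it lies outside $\cC_H$ when $R$ is close enough to a point mass.

Variables that are not mentioned below are constant. We use the CHSH game~\cite{CHSH}, in which answers $\alpha,\beta$ to uniform bits $x,y$ win if $\alpha\oplus\beta=xy$. Local strategies win with probability at most $3/4$, while measurements on $\ket{\phi}=(\ket{00}+\ket{11})/\sqrt2$ achieve $q=(1+1/\sqrt2)/2$.

\emph{Case 1: (a) fails.} Let $A$ be an ancestor of $B$ and confounded with it. Form $G$ by adding $X_A\to B$. In Richardson's criterion, whenever $W$ contains $B$ it contains $A$ in the same district, so no set $D\cup\pa(D)$ changes.

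If $H$ has the arrow $A\to B$, let $P$ be a non-classical quantum correlation of the instrumental structure~\cite{chaves,vanH} on $X_A,A,B$. A classical model for $H$ would be a classical instrumental model, so $P\notin\cC_H$. Otherwise, let $C$ be the last node before $B$ on a directed path from $A$. Let $C$ copy a uniform bit $X_C$, and let $A$ and $B$ play the CHSH game optimally with questions $X_A$ and $C$. These are their only non-constant observed parents, so a classical model would be a local strategy, and again $P\notin\cC_H$.

In both situations $P\in\cC_G$. The common latent parent lists a value of $A$ for each value of $X_A$, and $B$, which now knows $X_A$, samples from the required conditional distribution.

\emph{Case 2: (a) holds and (b) fails.} Take a shortest chain that violates (b). Only consecutive members of it are confounded. By (a), $C_1$ is not an ancestor of $A$, so it is an ancestor of $B$ and hence is not confounded with $B$. Thus $k\ge2$. Form $G$ by adding a latent parent of $A$ and $B$. Whenever $W$ contains both, it contains the whole chain, so the districts do not change.

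Define $P_0$ by the following quantum strategy. The nodes $A$ and $C_1$ share uniform bits $x,o$, the nodes $C_k$ and $B$ share a uniform bit $y$, and we set $A=(x,o)$ and $B=y$. Each pair $C_i,C_{i+1}$ shares $\ket\phi$. For $1<i<k$, let $C_i=1$ if the two qubits at $C_i$ are found in the state $\ket\phi$, and $C_i=0$ otherwise. Finally, $C_1$ and $C_k$ make the optimal CHSH measurements for $x$ and $y$, and output $\alpha\oplus o$ and $\beta$.

The intermediate outcomes are independent and equal $1$ with probability $1/4$. Each zero among them applies a uniformly random non-trivial Pauli operator to the swapped pair. Given these outcomes, with $j$ zeros, the bits $x,y,o,C_k$ are jointly uniform. Given these bits as well,
\begin{equation}\label{eq:chain}
\Pr(C_1\oplus C_k\oplus o=xy)=\frac12\Big(1+\frac{(-1/3)^j}{\sqrt2}\Big).
\end{equation}

This distribution is classical in $G$. The new latent node gives $x,y$ to $A$ and $B$, and $A$ and $C_1$ share a uniform bit $s$. Each pair $C_i,C_{i+1}$ shares a uniform two-bit string with first bit $\ell_i$, and an intermediate node outputs $1$ if its two strings agree. Put
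\[
C_1=s\oplus\ell_1,\qquad C_k=\ell_{k-1},\qquad o=s\oplus xy\oplus e,
\]
where $A$ samples $e$ with $\Pr(e=0)=q$. The differences of consecutive strings are independent and uniform, and two unequal strings have the same first bit with probability $1/3$. The bits $x,y,o,C_k$ are uniform and independent of $e$ and of these differences. This reproduces~\eqref{eq:chain}.

Neither strategy uses arrows between observed nodes, so $P=P_0^*$ lies in $\cQ_H\cap\cC_G$. Suppose $P\in\cC_H$, and use the bits of Lemma~\ref{lm:test}. Condition on the bits for the tests ``$A=(x,0)$'', ``$B=y$'' and ``$C_i=1$'' ($1<i<k$) all being $1$. The first test involves only the randomness available to $A$, which no other member of the chain except $C_1$ can see. The second involves only the randomness available to $B$, which no other member except $C_k$ can see. The others involve only the remaining randomness $\lambda$. These three groups stay independent, and the distribution of $\lambda$ does not depend on $x,y$. The bits at $C_1$ and $C_k$ therefore form a local CHSH strategy. By~\eqref{eq:chain} it wins with probability $q$, a contradiction.

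\emph{Case 3: (c) fails.} Let $K$ be a minimal set violating (c). It has at least three members, and each proper subset has a common latent parent. Form $G$ by adding a latent parent of $K$, which does not change the districts. Choose $A,B\in K$. To define $P_0$, share a uniform bit $x$ among $K\setminus\{B\}$ and a uniform bit $y$ among $K\setminus\{A\}$. Let $A$ and $B$ play the CHSH game optimally and output $(x,\alpha)$ and $(y,\beta)$, and let the other members of $K$ output $(x,y)$. The new latent node can sample all these values, so $P=P_0^*\in\cQ_H\cap\cC_G$.

Suppose $P\in\cC_H$. In Lemma~\ref{lm:test}, write $A[x]$ for the bit of the function that reads off $x$, and so on. The bits for $x$ at all members of $K\setminus\{B\}$ agree almost surely. A quantity that is a function of each of several subsets of a family of independent variables is a function of their intersection. Thus $A[x]$ depends only on the common latent parents of $K\setminus\{B\}$, none of which is a parent of $B$. Likewise, $B[y]$ depends on no parent of $A$.

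Given the common latent parents of $A$ and $B$, the pairs $(A[x],A[\alpha])$ and $(B[y],B[\beta])$ are therefore independent, with $A[x]$ and $B[y]$ uniform. Hence $A[\alpha]\oplus B[\beta]=A[x]B[y]$ with probability at most $3/4$. However, for a third member $C$ of $K$, the bit $C[xy]$ equals $A[x]B[y]$ almost surely and equals $A[\alpha]\oplus B[\beta]$ with probability $q$. This is a contradiction.
\end{proof}

In particular cases Theorem~\ref{th:class} gives cheaper repairs than Theorem~\ref{th:main}. Replace one source of the triangle, or the source of the instrumental structure, by two sources and a childless node that performs entanglement swapping~\cite{swap}. Both resulting structures satisfy (a)--(c). Conditioning on a successful swap recovers any given finite-dimensional quantum strategy. In a classical model it merely merges the two sources. A single swap is therefore enough for these two examples.

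\section{Conclusion}
We have shown that spuriousness can be removed by changing how an experiment is carried out. Any causal structure can be simulated by a network whose independences impose that structure on every explanation without fine tuning. For finite-dimensional quantum theory, and any other theory with teleportation, each separation from a rival theory in some causal structure thus has a version that does not presuppose the structure.

The construction uses extra entanglement, and the probability that all guesses are correct falls exponentially with their total length. As in~\cite{wood,KPC}, we take the distribution to be known exactly. The absence of fine tuning is also an assumption about natural explanations, and an adversary need not respect it.

Theorem~\ref{th:class} does not cover mediators without private settings, such as those in the structures $H_1$--$H_3$ of~\cite{KPC}. We do not know whether, in that generality, a structure with spurious correlations must have spurious quantum correlations. This is closely tied to the question of which causal structures have a classical-quantum gap, studied for up to six nodes in~\cite{KPC2}.

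\end{document}
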